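\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\markov}{ - \!\!\circ\!\! - }
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\err}{\mathrm{e}}
\newcommand{\floc}{\bm{f}_{\overline{\cX}_{\cL}}}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}

\title{A Short Proof of Watanabe's Theorem on Multiterminal
Distributed Computing for Smooth Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Watanabe's classification of functions in multiterminal distributed computing
rests on the following theorem. If the source is smooth, and the function is
informative and induces conditional independence among groups of terminals,
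then its rate region equals that of an associated local function. We give a
short, self-contained proof of the full theorem, including its version for
semi informative functions. The original converse estimates the symbols one at
a time and then repairs the errors with a second code. Ours compares the source
with one sample from a posterior distribution and bounds the block error
directly, without changing the encoders. The same lemma gives the sufficiency
part of Watanabe's dichotomy theorem for symbol-wise functions of smooth
sources, of which we also give a complete proof.
\end{abstract}

\section{Introduction}

In distributed computing, $L$ terminals compress correlated observations
separately, and a decoder evaluates a function of them. Every rate tuple in the
Slepian--Wolf (SW) region \cite{SW} suffices. K\"orner and Marton \cite{KM}
showed that smaller rates sometimes suffice too, which raises the question of
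which functions allow such a gain.

For i.i.d.\ sources of full support, Han and Kobayashi \cite{HK} answered this
question for symbol-wise functions of two terminals. For the same sources,
Ahlswede and Csisz\'ar \cite{AC} had shown that sensitive functions allow no
gain when the decoder has full side-information, and El Gamal \cite{EG} had
simplified their proof. Kuzuoka and Watanabe carried the theory over to smooth
sources, which may have memory \cite{KW15}, and introduced informative
functions \cite{KW17}. Watanabe \cite{W} then treated any number of encoded
sources. His main theorem \cite[Theorem 1]{W} identifies local information that
the decoder must learn, provided that the source is smooth and the function is
semi informative and induces conditional independence. He used it to
characterize the symbol-wise functions whose rate region is the SW region for
every smooth source \cite[Theorem 3]{W}.

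The substance of the main theorem is its converse part. The only proof we know
of is the one in \cite{W}, which builds on \cite{KW17} and has three stages:
\begin{enumerate}
\item The decoder simulates side-information, whose deviation from the true
source is bounded in variational distance.
\item At every time index, the original decoder is run on all single-symbol
modifications of that side-information. This gives an estimate with small
symbol error probability.
\item Markov's inequality, a bound on the volume of a Hamming ball, and an
additional code of rate $\delta$ convert small symbol error into small block
error. Finally $\delta$ is sent to zero.
\end{enumerate}

We replace the last two stages by one inequality, Lemma~\ref{lem:key}. Its
proof resamples the observation of a group of terminals, given the messages of
that group and the observations of all the others. The joint law of the
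original, the resample and the other observations is still smooth in the other
observations. As a result, a single position at which the two samples disagree
already causes a decoding error with probability bounded away from zero. The
first stage then reduces to the data processing inequality for error
probability. No second code or auxiliary parameter is needed, and we obtain a
bound that holds at every block length with the original encoders.

Several ingredients come from earlier work. Comparing two inputs that have the
same message while perturbing the side-information goes back to
\cite{AC,EG,KW15}, and the hypothesis of Lemma~\ref{lem:key} is a variant of
the sensitivity condition of \cite{AC}. That posterior sampling costs at most a
factor of two in error probability is classical \cite{CH,MM}; it was used in
\cite{KKMPU} to compare bit and block errors of Reed--Muller codes. Decoupling
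the terminals by conditional independence is the idea of \cite{W}, with roots
in \cite{GP,HK}. Our contribution is the observation that resampling preserves
smoothness, and the converse proofs that follow from it. The two code
constructions, in Sections~\ref{sec:ach} and~\ref{sec:onlyif}, use known ideas
and are included so that no result has to be quoted from these papers.

\subsection*{Organization of Paper}

Section~\ref{sec:problem} fixes the model, and Section~\ref{sec:overview}
illustrates the argument on an example. The main theorem is stated and proved
in Section~\ref{sec:general}. Section~\ref{sec:smooth} proves the dichotomy
theorem for smooth sources, and Section~\ref{sec:conclusion} concludes.

\subsection*{Notations}

All alphabets are finite, logarithms are binary, and $h$ is the binary entropy
function. The sequence obtained from $\bm{y}$ by writing $b$ in position $i$ is
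$b\bm{y}^{(-i)}$. The least error probability in estimating $T$ from $W$ is
\[
\err(T|W) := \min_{\theta}\Pr(\theta(W)\neq T).
\]
It obeys the data processing inequality
\begin{equation}\label{eq:dp}
T \markov W \markov W' \quad\Longrightarrow\quad \err(T|W)\le \err(T|W').
\end{equation}
Indeed, given $W=w$, an estimate based on $W'$ is independent of $T$, so it is
correct with probability at most $\max_t P_{T|W}(t|w)$.

\section{Problem Formulation}\label{sec:problem}

The model is that of \cite{W}. Let $\cL=\{1,\ldots,L\}$. A subscript
$\cA\subseteq\cL$ denotes a tuple indexed by $\cA$. Thus
$\cX_{\cA}=\prod_{\ell\in\cA}\cX_\ell$, and $\cX_\emptyset$ has one element. A
source $\bm{X}_{\cL}=\{X_{\cL}^n\}_{n\ge1}$ is any sequence of random variables
with $X_{\cL}^n\in\cX_{\cL}^n$. The functions to be computed are
$\bm{f}=\{f_n\}_{n\ge1}$, where $f_n$ is defined on $\cX_{\cL}^n$, and we put
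$Z_n=f_n(X_{\cL}^n)$.

In a code of length $n$, terminal $\ell$ sends
$M_\ell=\varphi_n^{(\ell)}(X_\ell^n)\in\cM_n^{(\ell)}$ and the decoder outputs
$\psi_n(M_{\cL})$. The error probability is
$\varepsilon_n=\Pr(\psi_n(M_{\cL})\neq Z_n)$.

\begin{definition}[Rate Region]
The region $\cR(\bm{X}_{\cL}|\bm{f})$ consists of the tuples
$(R_\ell:\ell\in\cL)$ for which some sequence of codes has $\varepsilon_n\to0$
and $\limsup_n\frac1n\log|\cM_n^{(\ell)}|\le R_\ell$ for all $\ell$. We write
$\cR(\bm{X}_{\cL}|\bm{f},\bm{g})$ for the region of the pairs $(f_n,g_n)$, and
$\cR_{\mathsf{SW}}(\bm{X}_{\cL})$ for the region of the identity functions.
\end{definition}

\begin{definition}[Smooth Source \cite{KW15}]
A source is \emph{smooth} with constant $q\in(0,1)$ if, for all $n$,
\[
P_{X_{\cL}^n}(\bm{x}'_{\cL})\ge q\,P_{X_{\cL}^n}(\bm{x}_{\cL})
\]
whenever $\bm{x}_{\cL}$ and $\bm{x}'_{\cL}$ differ in just one of the $n$
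positions.
\end{definition}

Any two sequences are joined by a chain of such changes, so a smooth source has
full support.

\section{An Overview of the Approach}\label{sec:overview}

Let $U$ and $Y$ be independent and uniform on $\{0,1\}^n$. Suppose that the
inner product $U\cdot Y$ modulo $2$ can be decoded from $(\varphi(U),Y)$ with
error probability $\varepsilon$. Choose $U'$ uniformly among the sequences with
$\varphi(U')=\varphi(U)$. The inputs $(U,Y)$ and $(U',Y)$ have the same law and
lead to the same output, so $\Pr(U\cdot Y\neq U'\cdot Y)\le2\varepsilon$. If
$U$ and $U'$ differ in position $i$, then flipping $Y_i$ changes whether the two
inner products agree. Hence they disagree for half of the values of $Y$, and
$\Pr(U\neq U')\le4\varepsilon$. The message therefore determines the entire
block with high probability.

For a correlated source, $U'$ has to depend on $Y$ as well, so that $(U',Y)$
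has the right law. Then $Y$ is no longer uniform given $(U,U')$. However, the
argument only requires that changing one symbol of $Y$ changes its conditional
probability by a bounded factor. This is true when the source is smooth and
$U'$ is drawn from the posterior distribution; see \eqref{eq:Q} below.

\section{General Result}\label{sec:general}

Fix a partition $\overline{\cX}_\ell$ of each alphabet $\cX_\ell$. We write
$[x]$ for the class containing a symbol $x$, and apply $[\,\cdot\,]$ entrywise
to tuples and sequences. The \emph{local function} $\floc$ is the sequence of
maps $\bm{x}_{\cL}\mapsto[\bm{x}_{\cL}]$.

\begin{definition}[Informative Function \cite{KW17,W}]\label{def:inf}
Let $\cA\subseteq\cL$. We call $\bm{f}$ \emph{semi
$\overline{\cX}_{\cA}$-informative} if every $f_n$ satisfies the first
condition below, and \emph{$\overline{\cX}_{\cA}$-informative} if every $f_n$
satisfies both.
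\begin{enumerate}
\item For each position $i$ there is a map $\xi^{(i)}$ such that, for all
$\bm{x}_{\cL}$,
\begin{equation}\label{eq:inf}
\xi^{(i)}\Big(\big(f_n(\bm{x}_{\cA},b\bm{x}_{\cA^c}^{(-i)}):
b\in\cX_{\cA^c}\big)\Big)=[x_{\cA,i}].
\end{equation}
\item For each $\ell\in\cA$, the value $f_n(\bm{x}_{\cL})$ does not change when
the entries of $\bm{x}_\ell$ are permuted in a way that preserves
$[\bm{x}_\ell]$.
\end{enumerate}
\end{definition}

\begin{definition}[Conditional Independence \cite{W}]
Let $\overline{\cL}$ be a partition of $\cL$ into at least two groups. We say
that $\bm{f}$ \emph{induces conditional independence} for
$(\bm{X}_{\cL},\overline{\cL})$ if there are random variables $S_n$, maps
$\gamma_n$ and numbers $\mu_n\to0$ with
\begin{equation}\label{eq:ci}
X_{\cA}^n\markov S_n\markov X_{\cA^c}^n\quad(\cA\in\overline{\cL}),
\qquad \Pr(\gamma_n(Z_n)\neq S_n)\le\mu_n .
\end{equation}
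\end{definition}

The following is \cite[Theorem 1]{W}, with the bound \eqref{eq:finite} added.

\begin{theorem}\label{thm:main}
Let $\bm{X}_{\cL}$ be smooth with constant $q$. Assume that $\bm{f}$ induces
conditional independence for $(\bm{X}_{\cL},\overline{\cL})$ and is semi
$\overline{\cX}_{\cA}$-informative for all $\cA\in\overline{\cL}$. Then
\begin{equation}\label{eq:semi}
\cR(\bm{X}_{\cL}|\bm{f})=\cR(\bm{X}_{\cL}|\bm{f},\floc).
\end{equation}
More precisely, the messages of any code for $f_n$ with error probability
$\varepsilon_n$ satisfy
\begin{equation}\label{eq:finite}
\err\big(Z_n,[X_{\cL}^n]\,\big|\,M_{\cL}\big)\le
\varepsilon_n+\mu_n+\frac{2\varepsilon_n}{q^3}
\sum_{\cA\in\overline{\cL}}|\cX_{\cA^c}| .
\end{equation}
If, moreover, $\bm{f}$ is $\overline{\cX}_{\cA}$-informative for all
$\cA\in\overline{\cL}$, then
\begin{equation}\label{eq:full}
\cR(\bm{X}_{\cL}|\bm{f})=\cR(\bm{X}_{\cL}|\floc).
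\end{equation}
\end{theorem}

The recursive versions \cite[Corollaries 1 and 2]{W} are repeated applications
of \eqref{eq:semi}.

\subsection{Proof of Converse Part of Theorem \ref{thm:main}}

\begin{lemma}\label{lem:key}
Let $\bm{X}_{\cL}$ be smooth with constant $q$, let $\cA\subseteq\cL$, and let
$g$ be a function on $\cX_{\cA}^n$ with the following property.
\begin{itemize}
\item[$(*)$] If $g(\bm{u})\neq g(\bm{u}')$, there is a position
$i=i(\bm{u},\bm{u}')$ such that, for every $\bm{y}\in\cX_{\cA^c}^n$, some
$b\in\cX_{\cA^c}$ satisfies
$f_n(\bm{u},b\bm{y}^{(-i)})\neq f_n(\bm{u}',b\bm{y}^{(-i)})$.
\end{itemize}
Then every code for $f_n$ with error probability $\varepsilon_n$ satisfies
\[
\err\big(g(X_{\cA}^n)\,\big|\,M_{\cA},X_{\cA^c}^n\big)
\le\frac{2|\cX_{\cA^c}|}{q^3}\,\varepsilon_n .
\]
\end{lemma}

\begin{IEEEproof}
Put $U=X_{\cA}^n$ and $Y=X_{\cA^c}^n$, and let $U'$ be a conditionally
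independent copy of $U$ given $(M_{\cA},Y)$. The inputs $(U,Y)$ and $(U',Y)$
are both distributed as the source, and they produce the same $L$ messages. If
their function values differ, the decoder errs on at least one of them. Hence
\begin{equation}\label{eq:upper}
\Pr\big(f_n(U,Y)\neq f_n(U',Y)\big)\le2\varepsilon_n .
\end{equation}

The law of $(U,U',Y)$ is
\begin{equation}\label{eq:Q}
Q(\bm{u},\bm{u}',\bm{y})=
\frac{P_{UY}(\bm{u},\bm{y})\,P_{UY}(\bm{u}',\bm{y})}{P_{M_{\cA}Y}(m,\bm{y})}
\end{equation}
if $\bm{u}$ and $\bm{u}'$ are encoded into the same tuple $m$, and is zero
otherwise. Changing one symbol of $\bm{y}$ multiplies each value of $P_{UY}$ by
a factor in $[q,1/q]$. The same holds for the denominator, which is a sum of
such values. Thus $Q$ changes by a factor in $[q^3,1/q^3]$.

Fix $\bm{u},\bm{u}'$ with $g(\bm{u})\neq g(\bm{u}')$, and take $i$ from $(*)$.
Partition $\cX_{\cA^c}^n$ into lines, each consisting of $|\cX_{\cA^c}|$
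sequences that agree outside position $i$. By $(*)$, every line contains a
point $\bm{y}$ with $f_n(\bm{u},\bm{y})\neq f_n(\bm{u}',\bm{y})$. This point
carries at least a fraction $q^3/|\cX_{\cA^c}|$ of the mass that
$Q(\bm{u},\bm{u}',\cdot)$ gives to the line. Summing over all lines and all
such pairs $\bm{u},\bm{u}'$ yields
\begin{equation}\label{eq:lower}
\Pr\big(f_n(U,Y)\neq f_n(U',Y)\big)\ge
\frac{q^3}{|\cX_{\cA^c}|}\Pr\big(g(U)\neq g(U')\big).
\end{equation}
Since $\err(g(U)|M_{\cA},Y)\le\Pr(g(U)\neq g(U'))$ by \eqref{eq:dp}, the lemma
follows from \eqref{eq:upper} and \eqref{eq:lower}.
\end{IEEEproof}

Now let $\cA\in\overline{\cL}$. The function $g(\bm{u})=[\bm{u}]$ has property
$(*)$: if $[u_i]\neq[u'_i]$, then the lists in \eqref{eq:inf} for
$(\bm{u},\bm{y})$ and $(\bm{u}',\bm{y})$ have different images under
$\xi^{(i)}$, so they differ in some entry $b$. Both $[X_{\cA}^n]$ and $M_{\cA}$
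are functions of $X_{\cA}^n$, so \eqref{eq:ci} gives
$[X_{\cA}^n]\markov(M_{\cA},S_n)\markov(M_{\cA},X_{\cA^c}^n)$. By
\eqref{eq:dp} and Lemma~\ref{lem:key},
\[
\err\big([X_{\cA}^n]\,\big|\,M_{\cA},S_n\big)\le
\err\big([X_{\cA}^n]\,\big|\,M_{\cA},X_{\cA^c}^n\big)\le
\frac{2|\cX_{\cA^c}|}{q^3}\,\varepsilon_n .
\]
Let $\theta_{\cA}$ be an estimator attaining the left-hand side. The new
decoder outputs $\hat Z_n=\psi_n(M_{\cL})$ and
$\theta_{\cA}(M_{\cA},\gamma_n(\hat Z_n))$ for each $\cA\in\overline{\cL}$. It
is correct unless $\hat Z_n\neq Z_n$, or $\gamma_n(Z_n)\neq S_n$, or
$\theta_{\cA}(M_{\cA},S_n)\neq[X_{\cA}^n]$ for some $\cA$. The union bound gives
\eqref{eq:finite}, and hence the inclusion $\subseteq$ in \eqref{eq:semi}. A
code for a pair of functions computes each of them, which gives $\supseteq$ in
\eqref{eq:semi} and $\subseteq$ in \eqref{eq:full}. \done

\subsection{Proof of Achievability Part of Theorem \ref{thm:main}}
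\label{sec:ach}

It remains to prove $\supseteq$ in \eqref{eq:full}. As in \cite{KW17,W}, take a
code for $\floc$ and let each terminal also send its type, that is, the number
of occurrences of each symbol. This costs $O(\log n)$ bits and does not affect
the rates. If $\bm{x}'_\ell$ and $\bm{x}_\ell$ have the same type and
$[\bm{x}'_\ell]=[\bm{x}_\ell]$, then $\bm{x}'_\ell$ is a permutation of
$\bm{x}_\ell$ that preserves $[\bm{x}_\ell]$. Applying the second condition of
Definition~\ref{def:inf} to one terminal after another, we see that
$[\bm{x}_{\cL}]$ and the $L$ types determine $f_n(\bm{x}_{\cL})$. \done

\section{Dichotomy for Smooth Sources}\label{sec:smooth}

In this section $\bm{f}$ is \emph{symbol-wise}: $f_n$ applies a fixed function
$f$ on $\cX_{\cL}$ in each position. For $\cA\subseteq\cL$, define the
projection $f_{\cA}(a)=(f(a,b):b\in\cX_{\cA^c})$ on $\cX_{\cA}$. The terminals
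whose symbols it fails to determine form the set
\[
\tilde{\cA}:=\{\ell\in\cA:\ f_{\cA}(a)=f_{\cA}(a')
\text{ for some } a,a'\in\cX_{\cA}\text{ with }a_\ell\neq a'_\ell\}.
\]

\begin{definition}[Pseudo Identity \cite{W}]
The projection $f_{\cA}$ is a \emph{pseudo identity} if it is injective, or if
$\tilde{\cA}\subsetneq\cA$ and both $f_{\tilde{\cA}}$ and all $f_{\{\ell\}}$
with $\ell\in\cA\setminus\tilde{\cA}$ are pseudo identities.
\end{definition}

The requirement on $f_{\{\ell\}}$ always holds: a collision of $f_{\{\ell\}}$,
extended by common symbols at the other terminals of $\cA$, would put $\ell$ in
$\tilde{\cA}$. Also, $f_{\cA}$ is injective exactly when
$\tilde{\cA}=\emptyset$. Therefore $f=f_{\cL}$ is a pseudo identity if and only
if the decreasing chain
\begin{equation}\label{eq:chain}
\cA_0=\cL,\qquad \cA_{j+1}=\tilde{\cA}_j
\end{equation}
reaches the empty set. The next statement is \cite[Theorem 3]{W}, with the bound
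\eqref{eq:finite2} added.

\begin{theorem}\label{thm:dich}
A symbol-wise function satisfies
$\cR(\bm{X}_{\cL}|\bm{f})=\cR_{\mathsf{SW}}(\bm{X}_{\cL})$ for all smooth
sources if and only if $f$ is a pseudo identity. In that case, for a smooth
source with constant $q$, every code for $f_n$ with error probability
$\varepsilon_n$ satisfies
\begin{equation}\label{eq:finite2}
\err(X_{\cL}^n|M_{\cL})\le\frac{2L|\cX_{\cL}|}{q^3}\,\varepsilon_n .
\end{equation}
\end{theorem}

\subsection{Proof of ``if'' part of Theorem \ref{thm:dich}}

For each nonempty $\cA_j$, let $g$ restrict a sequence in $\cX_{\cA_j}^n$ to the
terminals in $\cA_j\setminus\cA_{j+1}$. If $g(\bm{u})$ and $g(\bm{u}')$ differ
in position $i$, then $f_{\cA_j}(u_i)\neq f_{\cA_j}(u'_i)$ by the definition of
$\cA_{j+1}$. So $(*)$ holds, and Lemma~\ref{lem:key} provides an estimator of
$X^n_{\cA_j\setminus\cA_{j+1}}$ from $(M_{\cA_j},X^n_{\cA_j^c})$ with error
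probability at most $2|\cX_{\cL}|\varepsilon_n/q^3$.

We have $\cA_0^c=\emptyset$ and
$\cA_{j+1}^c=\cA_j^c\cup(\cA_j\setminus\cA_{j+1})$. The decoder can thus run
these estimators in order, giving each one the outputs of its predecessors. The
chain reaches $\emptyset$ in at most $L$ steps, and the whole source is
recovered whenever every estimator is correct on its true input. The union bound
gives \eqref{eq:finite2}, so
$\cR(\bm{X}_{\cL}|\bm{f})\subseteq\cR_{\mathsf{SW}}(\bm{X}_{\cL})$. The opposite
inclusion holds for every function. \done

\subsection{Proof of ``only if'' part of Theorem \ref{thm:dich}}
\label{sec:onlyif}

We concatenate collisions of $f_{\cA}$ as in \cite{KW15,W}. Where \cite{W} then
invokes the necessary condition of \cite{HK}, we write out a code of the
K\"orner--Marton kind \cite{KM} on which that condition is based.

If $f$ is not a pseudo identity, the chain \eqref{eq:chain} stops at some
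$\cA=\tilde{\cA}\neq\emptyset$. Let $k=|\cA|$. For each $\ell\in\cA$ choose a
pair $a,a'$ witnessing $\ell\in\tilde{\cA}$. Concatenating these pairs gives
$\bm{u},\bm{u}'\in\cX_{\cA}^k$ with
\begin{equation}\label{eq:collision}
\bm{u}_\ell\neq\bm{u}'_\ell\quad(\ell\in\cA),\qquad
f_k(\bm{u},\bm{y})=f_k(\bm{u}',\bm{y})\quad(\bm{y}\in\cX_{\cA^c}^k).
\end{equation}
Fix any $\bm{y}_0\in\cX_{\cA^c}^k$, and put $\bm{w}=(\bm{u},\bm{y}_0)$ and
$\bm{w}'=(\bm{u}',\bm{y}_0)$.

\emph{The source.} Let $0<\delta<1/4$. Draw independent blocks in
$\cX_{\cL}^k$, each uniform on $\{\bm{w},\bm{w}'\}$ with probability $1-\delta$
and uniform on $\cX_{\cL}^k$ otherwise. Let $X_{\cL}^n$ be the first $n$
symbols, and let $N=\lfloor n/k\rfloor$. The probability of a sequence is a
product with one factor for each complete or partial block. Each factor lies in
$[\delta|\cX_{\cL}|^{-k},1]$, and changing one position affects only one
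factor, so the source is smooth. A complete block has probability at most
$1/2$. Hence a code reproduces the source with probability at most
$2^{-N}\prod_\ell|\cM_n^{(\ell)}|$, and every tuple in the SW region satisfies
\begin{equation}\label{eq:swsum}
\sum_{\ell\in\cL}R_\ell\ge\frac1k .
\end{equation}

\emph{A sum that determines $f_k$.} Take the vector space over $\mathbb{F}_3$
with one basis vector $\chi_\ell(\bm{x}_\ell)$ for each $\ell\in\cL$ and
$\bm{x}_\ell\in\cX_\ell^k$. Put $\chi(\bm{x})=\sum_\ell\chi_\ell(\bm{x}_\ell)$
and $d=\chi(\bm{w}')-\chi(\bm{w})$. Let $G$ be the quotient by the span of $d$,
and let $K(\bm{x})=\sum_\ell K_\ell(\bm{x}_\ell)$, where $K_\ell(\bm{x}_\ell)$
is the image of $\chi_\ell(\bm{x}_\ell)$ in $G$. Then $K(\bm{w})=K(\bm{w}')$.

Suppose that $K(\bm{x})=K(\bm{x}')$ and $\bm{x}\neq\bm{x}'$. Then
$\chi(\bm{x}')-\chi(\bm{x})=\pm d$, and we may exchange the two blocks to make
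the sign positive. Since $1\neq-1$ in $\mathbb{F}_3$ and
$\bm{u}_\ell\neq\bm{u}'_\ell$ for $\ell\in\cA$, comparing coefficients gives
$\bm{x}_{\cA}=\bm{u}$, $\bm{x}'_{\cA}=\bm{u}'$ and
$\bm{x}_{\cA^c}=\bm{x}'_{\cA^c}$. By \eqref{eq:collision},
$f_k(\bm{x})=f_k(\bm{x}')$. Thus $K$ determines $f_k$.

\emph{The code.} Let $B\subseteq G^N$ be the set of sequences with at most
$2\delta N$ entries different from $K(\bm{w})$, so that
$|B|\le2^{Nh(2\delta)}|G|^{2\delta N}$. By the law of large numbers, the
sequence of values of $K$ on the $N$ complete blocks lies in $B$ with
probability tending to one. Choose $r$ with $|B|^2<3^r\le3|B|^2$. A uniformly
random linear map $G^N\to\mathbb{F}_3^r$ identifies two given distinct points
with probability $3^{-r}$, so some linear map $H$ is injective on $B$.

Terminal $\ell$ sends the image under $H$ of its $N$ values of $K_\ell$,
together with its last $n-kN$ symbols. The decoder adds the $L$ images and
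inverts $H$ on $B$. With probability tending to one it obtains all $N$ values of
$K$, and hence $Z_n$. The sum rate is at most
\[
\frac{2L}{k}\big(h(2\delta)+2\delta\log|G|\big).
\]
Since $G$ does not depend on $\delta$, this is below $1/k$ for small $\delta$.
By \eqref{eq:swsum}, the two regions then differ. \done

\section{Conclusion}\label{sec:conclusion}

The converse part of Watanabe's theorem follows from the smoothness of the
resampling law \eqref{eq:Q} and the data processing inequality. Because the
encoders are never modified, the proof also gives information beyond rate
regions. For a symbol-wise pseudo identity of a smooth source,
\eqref{eq:finite2} shows that, whatever the encoders, the least error
probabilities for computing the function and for reproducing the source agree up
to a factor independent of $n$. In this setting the two problems therefore have
the same error exponents as well.

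\end{document}
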